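# $n$-Step Temporal Difference Learning with an Optimally Distributed $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Bhatnagar tune $n$-step temporal difference (TD) learning by relaxing $n$ to a real number, read as a mixture of two neighbouring integers. We ask whether such a mixture should be rounded back at all, and which mixture of look-aheads is best. Our criterion is the worst-case factor $\kappa$ by which the asymptotic covariance of the averaged tabular estimate exceeds that of TD(0) at the same noise level. We obtain an exact formula for $\kappa$. Every integer $n\ge2$ has $\kappa=1/(1-\gamma^2)$, as does Monte Carlo, and every other mixture does strictly better. A half-integer $n$ has $\kappa\le1/\sin^2(\pi/2n)$ for every discount factor $\gamma$. We then determine, within a factor of 8, the fastest contraction available for a given $\kappa$, and give explicit weights that attain it. With $H=1/(1-\gamma)\to\infty$, a speed-up of $H^\delta$ over TD(0) has minimal cost $\sec^2(\pi\delta)+o(1)$ for $\delta<1/2$, and of order $H^{2\delta-1}$ for $\delta>1/2$. All $n$-step returns and $\lambda$-returns pay at least $H^\delta/2$.

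## I. Introduction

Multi-step TD methods trade speed against variance. A longer look-ahead removes the initial error faster, but makes each target noisier. The usual picture places $n$-step TD between TD(0) and Monte Carlo (MC), with a good value of $n$ somewhere in the middle [2, Ch. 7]. Mandal and Bhatnagar [1] search for this value by stochastic gradient descent on the variance $J(n)$ of the target. To obtain a continuous parameter, they define the return at $n=k+\theta$ as a convex combination of the $k$-step and $(k+1)$-step returns, and they report an integer at the end. Here we treat these fractional returns, and more general mixtures, as estimators in their own right.

Upper bounds exhibiting the trade-off are given in [3], [4], and for general mixtures in [5]. The exact asymptotic efficiency of MC relative to batch TD(0) is found in [6], where differences of values are seen to behave unlike individual values. Recently, [7] showed that phased $n$-step TD, which draws fresh trajectories from every state, asymptotically has no more variance than MC at any state. Non-geometric weights were proposed in [8].

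The closest work is that of Daley, White and Machado [9]. Under a model with uniform TD-error variance, they prove that a mixture of returns has a smaller *target* variance than the $n$-step return with the same contraction modulus. They leave the best weights open. In [10], the target variance of long-tailed mixtures is bounded in terms of the modulus alone. We study the variance of the *learned values*, which turns out to behave differently. We are not aware of an earlier exact worst case for it at intermediate $n$, or of a lower bound valid for all weights.

The main difficulty is that successive targets overlap along the trajectory, and the bootstrap feeds their correlated errors back into the estimate. We show that the worst case over all Markov chains is governed by the angle between the past and the future of a single stationary sequence. This angle comes from prediction theory [11], [12]. We handle it with classical tools, namely Nehari's theorem [13] and the defect-operator argument of dilation theory [14]. The constant $\sec(\pi\delta)$ is known in that field as the norm of the Riesz projection for a power weight; see [15]. Our contributions are the following.

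1. We give an exact formula for the worst-case variance inflation $\kappa$ of an arbitrary mixture of $n$-step returns.
2. We show that the integers $n\ge2$ and MC are exactly the maximizers of $\kappa$. At every fractional $n$, $\kappa$ stays bounded as $\gamma\to1$.
3. We find the optimal trade-off between speed and variance over all mixtures, up to a universal constant. It has a phase transition at a speed-up of $\sqrt H$, and we obtain the sharp constants below and at the transition.
4. We identify $J(n)/J(1)$ as the exact worst-case inflation of the mean squared error (MSE). The threshold $\sqrt H$ holds for the MSE as well.

All results concern tabular, on-policy evaluation and are asymptotic in the number of samples. Speed is measured by the contraction modulus, as in [9]. We do not claim finite-time bounds.

## II. The Proposed Methodology

### A. The TD($N$) Algorithm

A fixed policy generates a finite, irreducible and aperiodic chain $\{S_t\}$ with transition matrix $P$ and stationary law $d$. Rewards take finitely many values, and the law of $(R_{t+1},S_{t+1})$ given the past depends only on $S_t$. Let $V$ be the value function for a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$, $\mathbb D=\operatorname{diag}(d)$ and
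$$\xi_t=R_{t+1}+\gamma V(S_{t+1})-V(S_t),\qquad \sigma^2(s)=E[\xi_t^2\mid S_t=s].$$

We describe a mixture of $n$-step returns by the law of a random variable $N\in\{1,2,\dots,\infty\}$, with the convention $\gamma^\infty=0$. Let
$$p_j=\gamma^j\Pr(N>j),\qquad p(z)=\sum_{j\ge0}p_jz^j=\frac{1-E(\gamma z)^N}{1-\gamma z}.\tag{1}$$
Both $p$ and $1/p$ are analytic in $|z|<1/\gamma$.

**Algorithm 1 (TD($N$), for $N\le L$).** Take $V_0$ arbitrary and $b_t=(t+1)^{-\nu}$ with $\frac12<\nu<1$. At step $t$, update only the entry $S_t$:
$$V_{t+1}(S_t)=V_t(S_t)+b_t\sum_{j<L}p_j\big(R_{t+j+1}+\gamma V_t(S_{t+j+1})-V_t(S_{t+j})\big).$$
Return $\bar V_T=T^{-1}\sum_{t<T}V_t$.

The target here is the average of the $n$-step returns with weights $\Pr(N=n)$. A *real* $n=k+\theta$ stands for the law $\Pr(N=k)=1-\theta$, $\Pr(N=k+1)=\theta$, as in [1]. The $\lambda$-return has $\Pr(N>j)=\lambda^j$, and MC has $N=\infty$.

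### B. Speed and Variance Inflation

The expected backup has contraction modulus $E\gamma^N$. We define the *speed-up* over TD(0) as the ratio of the contraction gaps,
$$m(N)=\frac{1-E\gamma^N}{1-\gamma}=p(1)\in[1,H].$$
Let $J(N)=\sum_jp_j^2$. Since the $\xi_t$ are martingale differences, the objective of [1], evaluated at the true values, is $J(n)\sum_sd(s)\sigma^2(s)$.

Let $\Sigma_N=\lim_T T\,E[(\bar V_T-V)(\bar V_T-V)^\top]$. For unbounded $N$, let $\Sigma_N=\lim_L\Sigma_{N\wedge L}$. Proposition 1 shows that these limits exist. Put $\Sigma_\circ=(I-\gamma P)^{-1}\mathbb D^{-1}(I-\gamma P)^{-\top}$.

**Definition 1.** The *variance inflation* $\kappa(N)$ and the *MSE inflation* $\kappa_{\rm mse}(N)$ are the smallest constants such that, for every reward process as above,
$$\Sigma_N\preceq\kappa(N)\,\sigma_{\max}^2\Sigma_\circ,\qquad \operatorname{tr}(\mathbb D\Sigma_N)\le\kappa_{\rm mse}(N)\,\sigma_{\max}^2\operatorname{tr}(\mathbb D\Sigma_\circ).$$

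When $\sigma^2(\cdot)$ is constant, $\sigma^2\Sigma_\circ$ is the covariance $\Sigma_1$ of TD(0). All our lower bounds use such processes. On this class, therefore, $\kappa$ is the worst-case factor of extra data that TD($N$) needs to match TD(0) on a linear functional of $V$.

### C. The Proposed Weights

**Algorithm 2 (weights for a variance budget $K$, with $1\le K\le1/(1-\gamma^2)$).**

1. Set $a=a(K)=\frac1\pi\arccos K^{-1/2}$ and $\epsilon=\frac{1-\gamma}{1+\gamma}$.
2. Define $\gamma_1,\gamma_2$ by $\frac{1-\gamma_1}{1+\gamma_1}=K^{-1/2}$ and $\frac{1-\gamma_2}{1+\gamma_2}=\epsilon K^{1/2}$.
3. Return the Taylor coefficients of
$$p(z)=(1-\gamma z)^{-a}\sqrt{\frac{1-\gamma_2z}{(1-\gamma_1z)(1-\gamma z)}}.\tag{2}$$

Since $K\epsilon\le1$, we have $0\le\gamma_1\le\gamma_2\le\gamma$. Lemma 2 shows that (2) is of the form (1). We call the corresponding law $N_K$.

## III. Asymptotic Variance Analysis

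The analysis proceeds as follows. Proposition 1 expresses $\Sigma_N$ through the time-reversed chain. Theorem 1 computes its worst case, and Lemma 1 gives two further forms of the answer. Theorems 2 and 3 treat integer and fractional $n$. Theorem 4 and Corollary 1 solve the optimization over all laws. Proposition 2 deals with the MSE.

Let $Q=\mathbb D^{-1}P^\top\mathbb D$ be the reversed kernel, and let $\|\cdot\|_d$ be the norm of $L^2(d)$.

**Proposition 1.** *For a vector $\mu$, let $u=(I-\gamma Q)^{-1}\mathbb D^{-1}\mu$ and $w=p(Q)^{-1}u$. For the stationary chain, let $Z=\sum_jp_jw(S_{-j})$. Then*
$$\mu^\top\Sigma_N\mu=E[\sigma^2(S_0)Z^2],\qquad E[Z\mid S_0]=u(S_0),\qquad\mu^\top\Sigma_\circ\mu=\|u\|_d^2 .$$

*Proof.* The last two identities follow from the definitions. For the first we use the averaging argument of [16].

Suppose $N\le L$. The windows $Y_t=(S_t,R_{t+1},\dots,S_{t+L})$ form a finite ergodic chain. The error $e_t=V_t-V$ satisfies
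$$e_{t+1}=e_t+b_t\big(\eta(Y_t)-A(Y_t)e_t\big),\qquad\eta(Y_t)=\mathbf 1_{S_t}\sum_jp_j\xi_{t+j},$$
where $\eta$ has stationary mean $0$ and the matrix $A$ has stationary mean $\bar A=\mathbb D(I-E(\gamma P)^N)$. As $P$ is a contraction of $L^2(d)$, we have $e^\top\bar Ae\ge(1-\gamma)\|e\|_d^2$. Each update is a convex combination, so $\|V_t\|_\infty\le\max(\|V_0\|_\infty,H\max|R|)$.

Choose a lag $\tau=O(\log t)$ after which $\{Y_t\}$ is within $b_t$ of stationarity. Replacing $e_t$ by $e_{t-\tau}$ costs $O(b_t\log t)$, and so
$$E\big[e_t^\top(\eta(Y_t)-A(Y_t)e_t)\big]=-E[e_t^\top\bar Ae_t]+O(b_t\log t).$$
Hence $E|e_{t+1}|^2\le(1-cb_t)E|e_t|^2+O(b_t^2\log t)$ for some $c>0$. By induction, $E|e_t|^2=O(b_t\log t)$. Now write
$$\bar A\sum_{t<T}e_t=\sum_{t<T}\eta(Y_t)-\sum_{t<T}\frac{e_{t+1}-e_t}{b_t}-\sum_{t<T}(A(Y_t)-\bar A)e_t .$$
By summation by parts, the second sum on the right has $L^2$ norm $O(T^{\nu/2}\log T)$.

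For the third sum, the Poisson equation gives $A(Y_t)-\bar A=\hat A(Y_t)-\hat A(Y_{t+1})+\zeta_{t+1}$, where the $\zeta_t$ are bounded martingale differences. The $\hat A$ terms contribute $O(\sum_{t<T}b_t)$ after summation by parts. The $\zeta$ terms have second moment $O(\sum_{t<T}E|e_t|^2)$. Thus the second and third sums are $o(\sqrt T)$ in $L^2$.

Finally, $\bar A^\top w=\mu$. Up to $O(1)$ boundary terms,
$$w^\top\sum_{t<T}\eta(Y_t)=\sum_{L\le t<T}\xi_t\sum_jp_jw(S_{t-j}).$$
This is a martingale whose variance per step tends to $E[\sigma^2(S_0)Z^2]$. For unbounded $N$, let $L\to\infty$. ∎

On the unit circle, let $L^2_-$ and $L^2_+$ be the closed spans of $\{z^i:i\le0\}$ and $\{z^i:i\ge1\}$, with orthogonal projections $\Pi_\pm$. Define
$$\rho=\sup_{x\in L^2_-,\ v\in L^2_+}\frac{|\langle pv,px\rangle|}{\|pv\|\,\|px\|}.$$
This is the largest correlation between the past and the future of a stationary sequence with spectral density $|p|^2$. For $k\ge1$, also define $q_k$ and the matrix $M=(M_{kj})_{k\ge1,\,j\ge0}$ by
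$$q_k(z)=\sum_{j\ge0}p_{k+j}z^j,\qquad\frac{q_k(z)}{p(z)}=\sum_{j\ge0}M_{kj}z^j .$$
Row $k$ has norm $O(\gamma^k)$, so $M$ is a compact operator on $\ell^2$.

**Theorem 1.** *For every law,* $\displaystyle\ \kappa(N)=1+\|M\|^2=\frac1{1-\rho^2}$.

*Proof.* The sequence $X_j=S_{-j}$ is a Markov chain with kernel $Q$. Decompose $Z$ into martingale increments along $X_0,X_1,\dots$. The increment at step $k\ge1$ is $f(X_k)-Qf(X_{k-1})$ with $f=q_k(Q)w$. Its second moment is $\|f\|_d^2-\|Qf\|_d^2=\|\Delta f\|_d^2$, where $\Delta=(I-Q^*Q)^{1/2}$ on $L^2(d)$. Therefore
$$EZ^2=\|u\|_d^2+\sum_{k\ge1}\Big\|\sum_{j\ge0}M_{kj}\,\Delta Q^ju\Big\|_d^2.\tag{3}$$
By telescoping, $\sum_j\|\Delta Q^ju\|_d^2\le\|u\|_d^2$. Applying $M$ to each coordinate in an orthonormal basis gives $EZ^2\le(1+\|M\|^2)\|u\|_d^2$. Thus $\kappa\le1+\|M\|^2$.

Next let $x=\sum_{i\ge0}x_iz^{-i}$, and let $B$ be the backward shift on sequences. The coefficient sequence of $\Pi_-(px)$ is $y=p(B)x$, and $p(B)$ is invertible. For $k\ge1$, the coefficient of $z^k$ in $px$ is $(q_k(B)x)_0=(My)_k$. Hence
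$$\sup_{x\in L^2_-}\frac{\|px\|^2}{\|\Pi_-(px)\|^2}=1+\|M\|^2.\tag{4}$$
Since $pL^2_+=L^2_+$, we have $\rho=\sup_x\|\Pi_+(px)\|/\|px\|$. So (4) also equals $1/(1-\rho^2)$.

It remains to realize (4) by Markov chains. Let $U_t$ be independent uniform signs, and put $S_t=(U_t,\dots,U_{t+r})$ and $R_{t+1}=U_{t+r+1}$. This chain is ergodic, with $V=0$ and $\sigma^2\equiv1$. The map $\mu\mapsto w$ is a bijection, so we may take $w(S_t)=\sum_{i=0}^rx_iU_{t+i}$ for any real $x_0,\dots,x_r$. The coefficient of $U_{-l}$ in $Z$ is then the coefficient of $z^l$ in $px$. Consequently $EZ^2=\|px\|^2$ and $\|u\|_d^2=\|\Pi_-(px)\|^2$. Since $M$ is real, such $x$ approach the supremum in (4). ∎

For the $\lambda$-return, $q_k/p=(\gamma\lambda)^k$, and so
$$\kappa=\frac1{1-\gamma^2\lambda^2}=\frac{m^2}{2m-1}.\tag{5}$$

Let $\mathcal H^2$ and $\mathcal H^\infty$ be the Hardy spaces of the disc, and let $\varphi\in L^\infty$. The supremum of $|\int fg\varphi|$ over unit vectors $f\in z\mathcal H^2$ and $g\in\mathcal H^2$ is the norm of the Hankel matrix $(\hat\varphi(-i-j-1))_{i,j\ge0}$. Nehari's theorem [13] states that this norm equals $\min_{h\in\mathcal H^\infty}\|\varphi-h\|_\infty$. The following consequence is classical [11], [12].

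**Lemma 1.** *The number $\rho$ is the norm of the Hankel matrix of $\bar p/p$, and*
$$\rho=\min_{F\in\mathcal H^\infty}\big\|1-F/|p|^2\big\|_\infty .$$

*Proof.* We have $\langle pv,px\rangle=\int(pv)(p\bar x)\,\bar p/p$, where $pv$ ranges over $z\mathcal H^2$ and $p\bar x$ ranges over $\mathcal H^2$. Apply Nehari's theorem and set $F=hp^2$. ∎

**Theorem 2.** *Every law satisfies $\kappa(N)\le1/(1-\gamma^2)$. Equality holds if and only if $N$ is a constant in $\{2,3,\dots,\infty\}$.*

*Proof.* Let $N_1,N_2,\dots$ be independent copies of $N$, and let $\tau_i=N_1+\dots+N_i$, with $\tau_0=0$. We have
$$(1-\gamma z)q_k(z)=E\big[1_{N>k}(\gamma^k-\gamma^Nz^{N-k})\big].$$
Dividing by $1-E(\gamma z)^N$ and expanding gives
$$\frac{q_k(z)}{p(z)}=E\sum_{i\ge0}(\gamma z)^{\tau_i}\,1_{N_{i+1}>k}\big(\gamma^k-\gamma^{N_{i+1}}z^{N_{i+1}-k}\big).$$
Thus $M=E\tilde M$, where columns $\tau_i,\dots,\tau_{i+1}-1$ of $\tilde M$ form the block $\gamma^{\tau_i}C_{N_{i+1}}$. The first column of $C_n$ is $v_n=\sum_{1\le k<n}\gamma^k\mathbf 1_k$. Its other columns are the vectors $-\gamma^n\mathbf 1_k$, $1\le k<n$.

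For a unit vector $x$,
$$\|C_n^\top x\|^2=\langle v_n,x\rangle^2+\gamma^{2n}\sum_{k<n}x_k^2\ \le\ \sum_{k=1}^n\gamma^{2k}=\frac{\gamma^2(1-\gamma^{2n})}{1-\gamma^2}.$$
Equality holds exactly when $n\ge2$ and $x$ is parallel to $v_n$. By Jensen's inequality,
$$\|M^\top x\|^2\le E\|\tilde M^\top x\|^2=\frac{E\|C_N^\top x\|^2}{1-E\gamma^{2N}}\le\frac{\gamma^2}{1-\gamma^2}.$$
With Theorem 1, this proves the bound.

If $N\equiv n\ge2$, both inequalities are equalities at $x=v_n/\|v_n\|$. Conversely, suppose that the bound is attained. By compactness, $M^\top$ attains its norm at some $x$. Every $n$ in the support of $N$ must then satisfy $n\ge2$ and have $v_n$ parallel to $x$. No two of these vectors are parallel, so $N$ is constant. ∎

In the worst case, two steps thus cost as much as the full return. Between the integers the picture is different.

**Theorem 3.** *The map $n\mapsto\kappa(n)$ is convex on each interval $[k,k+1]$. For $n=k+\theta$ with $0<\theta<1$, and every $\gamma$,*
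$$\kappa(n)\le\frac{(k+1)^2}{4\theta(1-\theta)}.$$
*If $\theta=\frac12$, then $\kappa(n)$ increases to $1/\sin^2\frac{\pi}{2n}$ as $\gamma\uparrow1$.*

*Proof.* Here $p$ has degree at most $k$, and $1/p=1-\gamma z+O(z^k)$. For $l\ge1$, the coefficient of $z^{-l}$ in $\bar p/p$ is therefore $p_l-\gamma p_{l+1}$. The Hankel matrix is supported on a $k\times k$ block and is affine in $\theta$. Hence $\rho$ is convex in $\theta$, and so is $1/(1-\rho^2)$.

For a fixed law, $M_{kj}/\gamma^{k+j}$ does not depend on $\gamma$. Lowering $\gamma$ multiplies $M$ on both sides by diagonal contractions, so $\kappa$ is nondecreasing in $\gamma$.

As $\gamma\uparrow1$, the Hankel block with its rows reversed tends to the matrix $W$ given by $(Wx)_i=\theta x_i+(1-\theta)x_{i-1}$ for $1\le i\le k$, where $x_0=0$. Thus $1/\sup_\gamma\kappa$ is the smallest eigenvalue of the form
$$\|x\|^2-\|Wx\|^2=\theta(1-\theta)\sum_{i=1}^k(x_i-x_{i-1})^2+(1-\theta)x_k^2 .$$
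This form dominates $\theta(1-\theta)$ times the Dirichlet form of a path with $k$ interior points. The latter has smallest eigenvalue $4\sin^2\frac\pi{2k+2}\ge4/(k+1)^2$, which gives the bound.

For $\theta=\frac12$, the matrix of the form is $\frac14(2x_i-x_{i-1}-x_{i+1})$ with boundary conditions $x_0=0$ and $x_{k+1}=-x_k$. The vector $x_i=\sin(\pi i/n)$ is an eigenvector with eigenvalue $\sin^2\frac\pi{2n}$. It is positive, so this eigenvalue is the smallest by the Perron–Frobenius theorem. ∎

**Remark 1.** Rounding a half-integer $n>2$ in either direction raises $\kappa$ from at most $n^2$ to more than $H/2$. For this criterion, the integers $n\ge2$ are the global maxima of the relaxed problem.

We now optimize over all laws.

**Lemma 2.** *The function (2) equals $E[1/(1-\gamma\Lambda z)]$ for a random variable $\Lambda\in[0,1]$. It is therefore of the form (1), with $\Pr(N_K>j)=E\Lambda^j$.*

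*Proof.* This is an instance of the Markov–Krein correspondence [17]. Put $\chi=a+\frac121_{[0,\gamma_1]}+\frac121_{(\gamma_2,\gamma]}$, so that $0\le\chi\le1$. Then
$$G(\zeta):=\zeta^{-1}p(1/\zeta)=\zeta^{-1}\exp\int_0^\gamma\frac{\chi(t)\,dt}{\zeta-t}.$$
This function is analytic off $[0,\gamma]$ and real on the rest of the real line, and $\zeta G(\zeta)\to1$ at infinity. For $\operatorname{Im}\zeta>0$, its argument lies between $-\arg(\zeta-\gamma)$ and $-\arg\zeta$, so $\operatorname{Im}G<0$. By Nevanlinna's representation theorem [17], such a function is $\int(\zeta-t)^{-1}d\varpi(t)$ for a probability measure $\varpi$ on $[0,\gamma]$. Let $\gamma\Lambda$ have law $\varpi$. ∎

**Theorem 4.** *For $K\ge1$, let $\Phi(K)=KH^{2a(K)}$, where $a(K)=\frac1\pi\arccos K^{-1/2}$.*

*(a) Every law with $\kappa(N)\le K$ has $m(N)^2\le32\,\Phi(K)$.*

*(b) If $K\le1/(1-\gamma^2)$, then $\kappa(N_K)\le K$ and $m(N_K)^2\ge\frac12\Phi(K)$.*

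*Proof.* Put $\phi=\pi a$ and $r=\sin\phi$. By Theorem 1, $\kappa\le K$ is equivalent to $\rho\le r$.

(a) Lemma 1 gives $F\in\mathcal H^\infty$ with $|1-F/|p|^2|\le r$ almost everywhere on the circle. The boundary values of $F$ lie in the closed convex set
$$\{\zeta:\ |\arg\zeta|\le\phi,\ \operatorname{Re}\zeta\ge(1-r)\min|p|^2\}.$$
By the Poisson formula, so do its values in the disc. In particular $1/F\in\mathcal H^\infty$. The maximum principle, applied to $F/p^2$ and to its reciprocal, gives $1-r\le|F/p^2|\le1+r$ in the disc.

We claim that $|F(\gamma)|\le|F(0)|\big(\frac{1+\gamma}{1-\gamma}\big)^{2a}$. This is clear if $F$ is constant. Otherwise $a>0$, and $g=F^{1/(2a)}$ has positive real part. By the Schwarz lemma, $g=(g(0)+\overline{g(0)}f)/(1-f)$ with $|f(z)|\le|z|$, and the claim follows.

Since $p(0)=1$ and $\frac{1+r}{1-r}=(1+r)^2K\le4K$, we obtain
$$p(\gamma)^2\le\frac{1+r}{1-r}\Big(\frac{1+\gamma}{1-\gamma}\Big)^{2a}\le8KH^{2a}.$$
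On the other hand,
$$p(\gamma)=\frac{1-E\gamma^{2N}}{1-\gamma^2}\ge\frac{m}{1+\gamma}.\tag{6}$$
This proves (a).

(b) From (2) and the definitions of $\gamma_1$ and $\gamma_2$,
$$m^2=H^{2a}\frac{1-\gamma_2}{(1-\gamma_1)(1-\gamma)}=KH^{2a}\frac{1+\gamma_2}{(1+\gamma_1)(1+\gamma)}\ge\tfrac12KH^{2a}.$$

To bound $\rho$, write $z=\frac{1-i\omega}{1+i\omega}$. By conjugate symmetry we may take $\omega\ge0$. Let $\vartheta_1=\arctan(\omega/\epsilon)$ and $\vartheta_2=\frac\pi2-\arctan\omega$, and define $t_1,t_2\ge1$ by
$$t_i^2=K\cos^2\vartheta_i+\sin^2\vartheta_i=K(1-\sin^2\phi\,\sin^2\vartheta_i).$$
For $0\le c<1$ we have $1-cz=(1+c)\big(\frac{1-c}{1+c}+i\omega\big)/(1+i\omega)$. It follows that $t_1$ is a constant multiple of $|1-\gamma_2z|/|1-\gamma z|$, and $t_2$ is a constant multiple of $|1-\gamma_1z|$. We can therefore choose $C>0$ so that $F=C(1-\gamma z)^{-2a}$ satisfies
$$|F|/|p|^2=t\cos\phi,\qquad t=t_2/t_1 .$$
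The same identity shows that $\psi=|\arg F|=2a(\vartheta_1+\vartheta_2-\frac\pi2)$. Hence $\psi\le2a\vartheta_i$ for $i=1,2$.

The function $s\mapsto\log\sin(\frac\pi2e^s)$ is concave on $(-\infty,0]$, because $x\cot x$ is decreasing. It vanishes at $0$ and is therefore subadditive. This gives $\sin(2a\vartheta)\le\sin\phi\,\sin\vartheta$ for $0\le\vartheta\le\pi/2$. Consequently
$$t_i\cos\phi\le\cos(2a\vartheta_i)\le\cos\psi .$$
Both $t$ and $1/t$ are at most $\max(t_1,t_2)$, so $(t+1/t)\cos\phi\le2\cos\psi$. Therefore
$$\big|1-F/|p|^2\big|^2=1-2t\cos\phi\cos\psi+t^2\cos^2\phi\le1-\cos^2\phi .$$
Lemma 1 now gives $\rho\le r$. ∎

Thus Algorithm 2 attains the best possible speed-up within a factor of 8, uniformly in $\gamma$ and $K$.

**Corollary 1.** *Fix $0<\delta\le1$, and let $\kappa^*=\inf\{\kappa(N):m(N)\ge H^\delta\}$. As $H\to\infty$,*
$$\kappa^*\to\sec^2(\pi\delta)\ \ (\delta<\tfrac12),\qquad\kappa^*\sim\Big(\frac{\log H}{\pi\log\log H}\Big)^2\ \ (\delta=\tfrac12),\qquad\kappa^*\asymp H^{2\delta-1}\ \ (\delta>\tfrac12).$$

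*Proof.* The function $\Phi$ is continuous and increasing, so Theorem 4(a) gives $\Phi(\kappa^*)\ge H^{2\delta}/32$. Let $K$ solve $\Phi(K)=2H^{2\delta}$. Then $\kappa^*\le K$: use $N_K$ if $K\le1/(1-\gamma^2)$, and $N=\infty$ otherwise. Hence
$$\log\kappa^*+2a(\kappa^*)\log H=2\delta\log H+O(1).$$
If $\delta<\frac12$, then $\limsup a(\kappa^*)\le\delta$. So $\kappa^*$ is bounded, and $a(\kappa^*)\to\delta$.

For the other cases, rewrite the relation as
$$\log\kappa^*=(2\delta-1)\log H+\tfrac2\pi\arcsin\big((\kappa^*)^{-1/2}\big)\log H+O(1).$$
If $\delta>\frac12$, then $\kappa^*$ grows at least as a power of $H$, and the arcsine term tends to zero. If $\delta=\frac12$, then $\kappa^*\to\infty$ and $\sqrt{\kappa^*}\log\sqrt{\kappa^*}\sim\frac1\pi\log H$. The claims follow. ∎

**Remark 2.** For $\delta<\frac12$, the optimal constant is attained by a law that does not depend on $\gamma$. Take the Sibuya law [18], $\Pr(N>j)=\binom{j+\delta-1}{j}$. It has $p=(1-\gamma z)^{-\delta}$ and $m=H^\delta$. Since $|\arg p^2|\le\pi\delta$, Lemma 1 with $F=\cos(\pi\delta)p^2$ gives $\kappa\le\sec^2(\pi\delta)$ for every $\gamma$.

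**Remark 3.** Unbounded laws can be truncated. On the closed disc $|p|\ge1/(2H)$, so replacing $N$ by $N\wedge L$ changes $p$ by a relative amount of at most $2H^2\gamma^L$. By (4), $\kappa=\sup\|px\|^2/\|p(x+v)\|^2$ over $x\in L^2_-$ and $v\in L^2_+$. Hence $L=\lceil3H\log H\rceil$ changes both $\kappa$ and $m$ by a factor $1+O(1/H)$.

**Proposition 2.**

*(a) Every law satisfies $m^2/(2H)\le J\le\kappa_{\rm mse}\le\kappa$.*

*(b) Every real $n\ge1$ and every $\lambda$-return satisfies $\kappa_{\rm mse}=J\ge m^2/(2m-1)$.*

*Proof.* (a) The Cauchy–Schwarz inequality gives $p(\gamma)^2\le J/(1-\gamma^2)$. With (6), this is the first inequality. The third is immediate.

For the second, let the states be independent and uniform on $\ell$ points, with independent sign rewards. If the entries of $\mu$ sum to zero, then $Qw=0$ and $EZ^2=J\|u\|_d^2$. The matrix $\Sigma_\circ$ has eigenvalue $\ell$ on these vectors and $\ell H^2$ on constants. The ratio of traces is therefore at least $(\ell-1)J/(\ell-1+H^2)$. Let $\ell\to\infty$.

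(b) These laws satisfy $p_{j+l}\le p_jp_l$, so $r_l:=\sum_jp_jp_{j+l}\le Jp_l$. Hence $m^2=J+2\sum_{l\ge1}r_l\le J(2m-1)$.

If $\mu\ge0$, then $w=(I-E(\gamma Q)^N)^{-1}\mathbb D^{-1}\mu\ge0$. It follows that
$$EZ^2=J\|w\|_d^2+2\sum_{l\ge1}r_l\langle w,Q^lw\rangle_d\le J\big(\|w\|_d^2+2\langle w,u-w\rangle_d\big)\le J\|u\|_d^2 .$$
Taking $\mu=\mathbf 1_s$ and summing with weights $d(s)$ gives $\kappa_{\rm mse}\le J$. ∎

**Remark 4.** The objective of [1] is thus exactly the worst-case cost of $n$-step TD in MSE. The larger cost in Theorem 2 concerns functionals with both signs, such as differences of values. By Proposition 2 and Corollary 1, a speed-up of $H^\delta$ is possible at bounded MSE inflation if $\delta<\frac12$, and impossible if $\delta>\frac12$. A real $n$ or a $\lambda$-return with this speed-up has MSE inflation at least $H^\delta/2$.

## IV. Examples and Results

The numbers in this section are evaluations of the formulas above; no simulations were run.

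Consider two states that are exchanged with probability $(1+\gamma)/2$ at each step, with independent sign rewards. For the difference of the two values we have $Qu=-\gamma u$. By (3), the variance relative to TD(0) is
$$1+(1-\gamma^2)\sum_{k\ge1}\frac{q_k(-\gamma)^2}{p(-\gamma)^2}.$$
This equals $1/(1-\gamma^2)$ for $n=2$ and $1+\gamma^2$ for MC. For $n=5/2$ it tends to $1$ as $\gamma\to1$. At $\gamma=0.999$, two-step TD therefore needs about 500 times as much data as TD(0), and 250 times as much as MC. So the variance of $n$-step TD need not lie between those of its two extremes. The cause is that a two-step backup almost always returns to its starting state, which leaves the two estimates nearly uncoupled.

Table I shows the oscillation of the worst case in $n$.

**Table I.** Variance inflation at $\gamma=0.999$.

| $n$ | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | 4.5 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
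| $\kappa$ | 1 | $\le1.34$ | 500.25 | $\le2.90$ | 500.25 | $\le5.32$ | 500.25 | $\le8.55$ | 500.25 |

Table II compares the speed-ups available within a variance budget. By (5), the best $\lambda$-return gives $K+\sqrt{K^2-K}$ whatever the horizon. The gain from Algorithm 2 is modest at $H=100$ and grows as a power of $H$.

**Table II.** Speed-up $m$ subject to $\kappa\le K$.

| $K$ | Best integer $n$ | Best $\lambda$-return | $N_K$, $H=10^2$ | $N_K$, $H=10^3$ | $N_K$, $H=10^4$ |
|---|---|---|---|---|---|
| 2 | 1 | 3.4 | 4.1 | 7.3 | 13.1 |
| 4 | 1 | 7.5 | 8.0 | 17.3 | 37.3 |

## V. Conclusions

We computed the worst-case asymptotic variance of TD learning for every distribution of the look-ahead. The fixed look-aheads $n\ge2$ are the worst of all choices, and the fractional values used as a relaxation in [1] already remove the dependence on the horizon. Power-law weights attain the optimal trade-off. They give a speed-up of $H^\delta$ at bounded cost for every $\delta<1/2$, and no mixture does so for $\delta>1/2$.

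Several questions remain. One is to close the factor of 8 in Theorem 4. Another is the sharp constant for the MSE, for which $\sec^2(\pi\delta)$ is proved only as an upper bound. It would also be useful to have finite-time and constant step-size versions, and to extend the analysis to function approximation.
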